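# The Price of an Unknown Span in Average-Reward Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what it costs not to know the span $h$ of the optimal bias function in infinite-horizon average-reward reinforcement learning. In tabular MDPs this knowledge does not affect the leading term of the regret. We show that it does once the $d$-dimensional features of a linear MDP must be learned from a class $\Phi$. Let $\mathcal D=dA\log|\Phi|$, where $A$ is the number of actions. For large classes, the optimal regret curves over $T$ steps are $h\mapsto\min\{T,\,B+h^2\mathcal DT/B\}$ up to logarithmic factors, where the learner chooses $B$. A learner that is given the span therefore achieves $h\sqrt{\mathcal DT}$, while one that is not, and is optimal at constant span, pays $h^2\sqrt{\mathcal DT}$. The upper bound comes from a black-box reduction that removes the span from the input of existing algorithms. We also determine which classes of state decoders pay this price. Any bound below quadratic in $h$ must depend polynomially on the star number of the class. Once that dependence is allowed, the tabular rate $\sqrt{hT}$ is attainable without knowing $h$.

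## 1 Introduction

An agent in the infinite-horizon average-reward setting acts along one uninterrupted trajectory and is compared with the best long-run reward rate. Without ergodicity, the difficulty of this task is governed by the span $h$ of the optimal bias function, which bounds the loss from being in a bad state. The span depends on the unknown dynamics, so a learner has no natural way of knowing it.

Algorithms for large state spaces nevertheless ask for it. Hong, Chae, Zhang, Lee and Tewari [10] obtain $\widetilde O(h\sqrt{d^3T})$ regret in linear MDPs by clipping value functions at a level set by $h$. The methods of [5, 9, 11, 19] also need $h$ or a bound on it. In tabular MDPs, this input turned out to be unnecessary [4, 21]. Hong et al. ask whether it can be dropped in linear MDPs, and they name general function approximation as a next step. We take the two problems together:

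> *When a learner has to generalize across states, how much is knowledge of the span worth?*

We answer this for linear MDPs whose feature map is only known to lie in a finite class $\Phi$.

1. **The dependence on the span is at worst squared.** Any algorithm with regret $h\sqrt{\mathcal DT}$ given $h$ can be converted into one with regret $\widetilde O(B+h^2\mathcal DT/B)$ for all $h$ at once, for any chosen $B$ (Theorem 2).
2. **The square is necessary.** With unknown features, no algorithm improves on these curves by more than logarithmic factors (Theorems 1 and 3). For example, $O(\sqrt T)$ regret at span 1 forces linear regret at span $T^{1/4}$, where a learner that is given the span has regret $\widetilde O(T^{3/4})$.
3. **The star number decides which decoder classes pay.** For classes with a small *dominance number*, which include known features, regret of order $\sqrt{hT}$ is possible without knowing $h$ (Theorem 7). For decoder classes this gives a dichotomy between the exponents $1/2$ and $2$ (Corollary 10).

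Section 2 sets up the problem. Section 3 presents the lower bound in its simplest form, and Section 4 gives the reduction. Section 5 determines the optimal regret curves. Section 6 treats the classes for which the span is not needed.

**Table 1.** Leading dependence of the regret on $h$ and $T$. Logarithms and polynomial factors in the size parameters are omitted. Row 3 omits a polynomial in the dominance number, while row 4 depends on $\Phi$ only through $d$ and $\log|\Phi|$. The last entry is for algorithms with $\widetilde O(\sqrt T)$ regret at constant span.

| Setting | Span given | Span not given |
|---|---|---|
| Tabular [4, 12, 21] | $\sqrt{hT}$ | $\sqrt{hT}$ |
| Known features [10, 11] | $h\sqrt T$ | left open |
| **Small dominance number (Theorem 7)** | $\sqrt{hT}$ | $\sqrt{hT}$ |
| **Arbitrary finite class (Theorem 3, tight)** | $h\sqrt T$ | $h^2\sqrt T$ |

### 1.1 Related Work

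**Learning without the Span.** Span-dependent regret bounds go back to Bartlett and Tewari [3]. Boone and Zhang [4] reach the optimal tabular rate without knowing the span, and Zurek and Chen [24] do so with a simulator. The closest result to ours is by Zamir, Zurek and Chen [21]. They show that an unknown span raises the *lower-order* term of the tabular regret from linear to quadratic in $h$, while the leading term is unchanged. To our knowledge, no earlier result shows that not knowing the optimal span changes the leading $\sqrt T$ term.

**Unknown Features.** Low-rank MDPs have mostly been studied with resets [1]. Lower bounds in that setting appear in [23], and near-optimal PAC bounds in [25]. Proposition 5, which we use as a tool, adapts the coverability argument of Xie et al. [20] to one trajectory. The star number is due to Hanneke and Yang [8], and Foster et al. [6] brought it to contextual bandits.

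**Techniques.** Our reduction is a form of regret balancing [18], which [17] applies to average-reward model selection. Trade-offs of a similar shape are known for bandits [14, 16]. Jia et al. [13] hide one good context to obtain a contextual bandit lower bound. Our new ingredient is a cost of experimenting that the span does not register. A product resembling our $d\log|\Phi|$ arises in multi-distribution learning [7]. The upper bounds use weighted Bellman residual tests as in [22], and a variance comparison with the optimal value function in the spirit of [21]. Drawing a random surviving hypothesis follows randomized halving [15].

## 2 Preliminaries

**Notations.** We write $z=(s,a)$, $z_t=(s_t,a_t)$ and $r_t=r(z_t)$. Let $[Pv](z)=\int v\,dP(\cdot|z)$ and $\mathrm{sp}(v)=\sup v-\inf v$. An *interval* is a set of consecutive times in $\{1,\dots,T\}$, where $T\ge3$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. The notation $\widetilde O$ hides logarithms of $d$, $T$ and $1/\delta$, but not $\log|\Phi|$.

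### 2.1 Infinite-Horizon Average-Reward MDPs

An MDP has a measurable state space, $A$ actions, a known reward function with values in $[0,1]$, and an unknown kernel $P$. The learner knows $T$ and observes one trajectory from an arbitrary state $s_1$. As in [10, 19], we assume the following.

**Assumption 1 (Bellman optimality equation).** There are $J^*\in[0,1]$ and a bounded function $v^*$ with $J^*+v^*(s)=\max_a\{r(s,a)+[Pv^*](s,a)\}$ for all $s$.

The regret is $R_T=\sum_{t\le T}(J^*-r_t)$. An MDP *has span at most $h$* if some solution has $\mathrm{sp}(v^*)\le h$. In upper bounds we fix any solution, shift it so that $\inf v^*=0$, and put $h^*=\max\{1,\mathrm{sp}(v^*)\}$. Assumption 1 gives
$$J^*-r(z)=[Pv^*](z)-v^*(s)+\mathrm{gap}(z),\qquad \mathrm{gap}(z)\ge0.\tag{1}$$

### 2.2 Linear MDPs with Unknown Features

**Assumption 2 (Low-rank MDP).** The learner is given a finite class $\Phi$ of maps from state-action pairs to the unit ball of $\mathbb R^d$. For some unknown $\varphi^*\in\Phi$ and some unknown vector $\mu$ of signed measures, $P(\cdot|z)=\langle\varphi^*(z),\mu(\cdot)\rangle$. Moreover, $\|\int v\,d\mu\|_2\le\sqrt d\,\|v\|_\infty$ for all bounded $v$.

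Linear MDPs are the case $|\Phi|=1$.

## 3 Warmup: A Lower Bound in Rank Three

**Theorem 1.** *Let $H\ge2$, $B>0$ and $N=\lceil8B/H\rceil$. There are two-action MDPs $M_0,\dots,M_N$ that differ only in their kernels and satisfy Assumption 2 with $d=3$ and a common class of size $N+1$. The MDP $M_0$ has span at most $1$, and the others have span at most $H$. Every algorithm with $\mathbb E_0R_T\le B$ satisfies*
$$\max_i\ \mathbb E_iR_T\ \ge\ \frac1{80}\min\Big\{T,\frac{H^2T}B\Big\}-\frac H4 .$$

### 3.1 Construction

The states are a hub $o$, where the learner starts, a waiting room $\{x_1,\dots,x_N\}$, and a prize state. Every transition into the waiting room lands on a uniformly random $x_i$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $o$ | 0 | $1/2$ | $o$ |
| $o$ | 1 (*knock*) | $0$ | waiting room with probability $2/H$, else $o$ |
| $x_i$ | 0 (*wait*) | $1/2$ | waiting room |
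| $x_i$ | 1 (*try*) | $1/2$ | prize in $M_i$, and $o$ in every other MDP |
| prize | either | $1$ | $o$ in $M_0$; otherwise $o$ with probability $1/H$, else prize |

Each next-state law is a mixture of three fixed distributions. The mixture weights serve as the features.

In $M_0$, a try leads to a state of equal bias, so the span records no loss. Returning for another try nevertheless costs $H/4$. This accounts for one factor of $H$, and the size of the prize accounts for the other.

### 3.2 Analysis

**Spans.** In $M_0$, Assumption 1 holds with $J^*=1/2$ and with $v^*$ equal to $1/2$ at the prize and $0$ elsewhere. For $M_i$, put
$$\Delta=\frac H{6H+4N},\qquad W=\frac H2\Big(\frac12+\Delta\Big),\qquad G=H\Big(\frac12-\Delta\Big).\tag{2}$$
Then $G-W=N\Delta$. Take $J^*=1/2+\Delta$. Let $v^*$ equal $0$ at $o$, $G$ at the prize, $G-\Delta$ at $x_i$, and $W-\Delta$ at the other waiting states. Its average over the waiting room is $W$.

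The values of $r-J^*+Pv^*$ are as follows.

- At the hub: $0$ for knocking and $-\Delta$ for staying.
- In the waiting room: $W-\Delta$ for waiting, $G-\Delta$ for a successful try, and $-\Delta$ for a failed try.
- At the prize: $G$.

Since $G\ge W\ge0$, Assumption 1 holds, with span $G\le H/2$.

**Regret.** In $M_0$ the regret is half the number of knocks. Each try needs its own entry into the waiting room, so the expected number of tries is at most $(2/H)\cdot2B\le N/2$. Hence some $x_i$ is tried with probability at most $1/2$.

Until $x_i$ is tried, the trajectory has the same law in $M_0$ and $M_i$, and no reward exceeds $1/2$. By (1), the expected sum of $r_t-1/2$ after that time is at most $T\Delta+H/2$ in $M_i$. Therefore
$$\mathbb E_iR_T\ge T\Delta-\tfrac12(T\Delta+H/2).$$
Finally, $\Delta\ge H^2/(8H^2+32B)\ge\frac1{40}\min\{1,H^2/B\}$. This proves Theorem 1. ∎

## 4 Removing the Span from the Input

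Fix a class of MDPs and $\delta\in(0,1)$. Let $\psi$ be nondecreasing with $\psi(h)\ge2h\sqrt{\log(T/\delta)}$. A *span-aware learner with rate $\psi$* is a family of algorithms $\mathrm{Base}(h,n)$, for $1\le h,n\le T$, with the following property. In every MDP of the class with span at most $h$, and from every initial state, $R_n\le\psi(h)\sqrt n$ with probability at least $1-\delta$.

### 4.1 Algorithm

A guess that is too small can be refuted by evidence that higher rewards are available. We collect this evidence first, through short runs with large guesses.

**Algorithm 1.** *Input: a budget $B>0$.* Let $K=\lfloor\log_2T\rfloor$, $\psi_k=\psi(2^k)$ and $n_k=\min\{T,\lfloor B^2/\psi_k^2\rfloor\}$.

1. For $k=K,K-1,\dots,0$, call $\mathrm{Run}(k,n_k)$ if $n_k\ge1$.
2. For $k=0,1,\dots,K$, call $\mathrm{Run}(k,T)$. Act arbitrarily if time remains.

Execution halts at time $T$. The procedure $\mathrm{Run}(k,n)$ has two steps.

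- Let $\underline J$ be the largest value of $\frac1{|I|}\sum_{t\in I}r_t-\psi_k/\sqrt{|I|}$ over the intervals $I$ occupied by earlier runs, or $0$ if there are none.
- Follow a fresh copy of $\mathrm{Base}(2^k,n)$ for $n$ steps. Stop early if the sum of $\underline J-r_t$ over this run exceeds $2\psi_k\sqrt n$.

**Theorem 2.** *In every MDP of the class that satisfies Assumption 1, with probability at least $1-(4K+5)\delta$, Algorithm 1 has*
$$R_T\lesssim\Big(B+\frac{\psi(2h^*)^2\,T}{B}\Big)\log T .$$

The reduction preserves polynomial running time. Given an upper bound $h$ on the span, the polynomial-time algorithms of [10, 11] for linear MDPs have regret $\widetilde O(h\sqrt{d^3n})$ with high probability. Taking $B=\sqrt{d^3T}$ gives regret $\widetilde O(h^{*2}\sqrt{d^3T})$ with no knowledge of the span.

### 4.2 Analysis

Let $k^*$ be the least $k$ with $2^k\ge h^*$, and put $\psi_*=\psi(2^{k^*})\le\psi(2h^*)$. If $k^*>K$ or $B<\psi_*$, then $B+\psi_*^2T/B\ge T$ and there is nothing to prove. Assume otherwise.

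**Two events.** By (1), for every interval $I$,
$$\sum_{t\in I}(r_t-J^*)\le h^*+\sum_{t\in I}\big(v^*(s_{t+1})-[Pv^*](z_t)\big).$$
By the Azuma–Hoeffding inequality and a union bound, any learner satisfies, with probability at least $1-\delta$,
$$\sum_{t\in I}(r_t-J^*)\le\psi_*\sqrt{|I|}\quad\text{for all intervals }I.\tag{3}$$

Next consider a call $\mathrm{Run}(k,n)$ with $k\ge k^*$, and imagine it continued for all $n$ steps. The regret of an initial segment equals the total regret minus the regret of the remainder. By the guarantee of Base and by (3) for the continued run, every initial segment has regret at most $2\psi_k\sqrt n$, except with probability $2\delta$. We work on the event that this holds for all such calls and that (3) holds for the actual trajectory.

**Runs with $k\ge k^*$.** Here (3) gives $\underline J\le J^*$. These runs are therefore never stopped early by the test, and each has regret at most $2\psi_k\sqrt n$. In particular, step 2 never goes beyond $k^*$.

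**Runs with $k<k^*$.** These occur only after $\mathrm{Run}(k^*,n_{k^*})$ has been completed, in which case $B^2/(2\psi_*^2)\le n_{k^*}<T$. That run has average reward at least $J^*-2\psi_*/\sqrt{n_{k^*}}$. Hence
$$\underline J\ge J^*-3\psi_*/\sqrt{n_{k^*}}\ge J^*-5\psi_*^2/B .$$
By the stopping rule, such a run of actual length $n'$ has regret at most $2\psi_k\sqrt n+1+5n'\psi_*^2/B$.

In step 1 we have $\psi_k\sqrt n\le B$. In step 2 we have $\psi_k\sqrt n\le\psi_*\sqrt T\le B+\psi_*^2T/B$. Summing over at most $2K+2$ runs proves Theorem 2. ∎

## 5 Low-Rank MDP Setting

Fix $d$, $A$, $T$ and a class size $F$. For an algorithm, let $\mathcal R(h)$ be its worst expected regret over all instances of Assumptions 1 and 2 with these parameters, $|\Phi|\le F$ and span at most $h$.

**Theorem 3.**

*(i) For every $B>0$, there is an algorithm such that for all $h\ge1$,*
$$\mathcal R(h)\le\widetilde O\Big(B+\frac{h^2\,dA\,(d+\log F)\,T}B\Big).$$

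*(ii) Let $3\le d,A\le T$ and $F\ge T^9$. For any algorithm, put $B=\mathcal R(1)$. Then for all $h\ge4$,*
$$\mathcal R(h)\ge\frac c{\log T}\min\Big\{T,\ B+\frac{h^2\,dA\,T\log F}B\Big\}.$$

When $\log F\ge d$, the two bounds match in every parameter up to logarithmic factors. Write $\mathcal D=dA\log F$. A learner that knows $h$ can take $B=h\sqrt{\mathcal DT}$. A learner that insists on regret of order $\sqrt{\mathcal DT}$ at span 1 must pay order $\min\{T,h^2\sqrt{\mathcal DT}\}$ at span $h$.

### 5.1 Algorithm

By Theorem 2, part (i) only requires a span-aware learner. We build one from a test that Section 6 also uses. Fix $h\in[1,T]$ and suppose $h^*\le h$.

**Hypotheses.** Take a maximal $1/T$-separated subset of the ball of radius $3h\sqrt d$ that contains $0$. Let $\mathcal P$ consist of the functions $\langle\varphi(\cdot),w\rangle$, with $\varphi\in\Phi$ and $w$ in this set, that are bounded by $4h$ in absolute value.

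A *hypothesis* $f\in\mathcal F$ consists of a function $p_f\in\mathcal P$ with $\|p_f\|_\infty\le2h$ and a number $J_f\in\{0,\frac1T,\dots,1\}$. Define
$$v_f(s)=\max_a\{r(s,a)+p_f(s,a)\}-J_f,\qquad \mathcal E_f=p_f-Pv_f,\qquad e_f(t)=p_f(z_t)-v_f(s_{t+1}).$$
Let $\pi_f$ choose a maximizing action. The observed residual $e_f(t)$ has conditional mean $\mathcal E_f(z_t)$. We have $|v_f|\le3h$ and $|e_f|,|\mathcal E_f|\le5h$.

Assumption 2 gives two approximations.

- For each $f$, some $\bar p_f\in\mathcal P$ is uniformly within $1/T$ of $Pv_f$.
- Some $f^*\in\mathcal F$ has $\|p_{f^*}-Pv^*\|_\infty\le1/T$ and $J^*\le J_{f^*}\le J^*+1/T$. It satisfies $\|v_{f^*}-v^*\|_\infty\le2/T$ and $|\mathcal E_{f^*}|\le3/T$.

Let $\mathrm{gap}_f(z)=v_f(s)+J_f-r(z)-p_f(z)$. This is nonnegative, and it vanishes on the actions of $\pi_f$. Telescoping gives, for every interval $I$,
$$\Big|\sum_{t\in I}\big(J_f-r_t-\mathrm{gap}_f(z_t)-e_f(t)\big)\Big|\le6h.\tag{4}$$

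**The test.** Let $\mathcal U$ consist of the constant $1$ and the functions $\mathrm{sign}(p-p')$ and $(p-p')/(8h)$ for $p,p'\in\mathcal P$. All are bounded by $1$. Put $L=C(\log|\Phi|+d\log(dT/\delta))$, with $C$ so large that $e^L\ge16T^3|\mathcal F||\mathcal U|/\delta$ for every $h\le T$. We say that $f$ *passes* on $I$ if
$$\Big|\sum_{t\in I}u(z_t)e_f(t)\Big|\le3\sqrt{L\sum_{t\in I}u(z_t)^2e_f(t)^2}+13hL\qquad\text{for all }u\in\mathcal U.$$

**Algorithm 2: $\mathrm{Base}(h,n)$.** Divide time into blocks of length $\ell=\lceil\sqrt{n/(dA)}\rceil$. In the block starting at time $t$, follow $\pi_f$, where $f$ maximizes $J_f$ among the hypotheses that pass on $\{1,\dots,t-2\}$. If none passes, use any hypothesis.

### 5.2 Analysis

Call an interval $I$ *regular* if, for all $f\in\mathcal F$ and $u\in\mathcal U$,
$$\Big|\sum_{t\in I}u(z_t)\big(e_f(t)-\mathcal E_f(z_t)\big)\Big|\le3\sqrt{L\sum_{t\in I}u(z_t)^2e_f(t)^2}+10hL .$$
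For a given interval $I$, write
$$\|\mathcal E_f\|_I=\sum_{t\in I}|\mathcal E_f(z_t)|,\qquad\Gamma_f=3\sqrt{L\sum_{t\in I}e_f(t)^2}+13hL .$$

**Lemma 4.** *(a) For any learner and any history up to time $t$, all intervals starting at $t$ are regular with conditional probability at least $1-\delta/(8T^2)$.*

*(b) On a regular interval $I$, the hypothesis $f^*$ passes, and every $f$ that passes satisfies*
$$\sum_{t\in I}\mathcal E_f(z_t)^2\lesssim h^2L,\qquad\|\mathcal E_f\|_I\le2+2\Gamma_f .$$

**Proposition 5.** *Algorithm 2 is a span-aware learner with rate $\psi(h)=Ch\sqrt{dAL\log T}$.*

The proofs are in Appendices A and B. Theorem 3(i) follows from Theorem 2 and Proposition 5 with $\delta=T^{-2}$.

### 5.3 Lower Bound

In Section 3, one successful try reveals the MDP. To gain the factor $\log F$, we let tries succeed in $M_0$ too, at random. The span of $M_0$ must remain small, so we also make the prize valuable only to a learner that knows the true features.

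**Proposition 6.** *Let $3\le d,A\le T$, $F\ge T^9$, $H\ge4$ and $1\le B\le T$. There is a family of MDPs that differ only in their kernels and satisfy Assumption 2 with a common class of size at most $F$. One member $M_0$ has span at most $1$, and the others have span at most $H$. If $\mathbb E_0R_T\le B$, then in some member the expected regret is at least*
$$\frac c{\log T}\min\Big\{T,\frac{H^2dAT\log F}B\Big\}-H.$$

*Proof.* For a large absolute constant $C_1$, set
$$m=\lfloor d/3\rfloor,\quad n=\lceil F/T\rceil,\quad N=\max\Big\{\log_2d,\ \frac{C_1B\log T}{HdA\log F}\Big\},\quad q=\frac1{(A-1)N}\le\frac12 .$$

**Construction.** The actions are $0,\dots,A-1$. For each $j\in\mathbb Z_m$ there is a hub $o_j$, a waiting room and a prize room, which together form *copy $j$*. The learner starts at $o_0$.

Each state of a room carries a vector $x=(x_1,\dots,x_n)$ with independent coordinates, drawn afresh at every transition. In a waiting room, $x_i$ equals each nonzero action with probability $q$, and equals $0$ otherwise. In a prize room, $x_i$ is a fair bit.

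- At $o_j$, an action $a\in\{0,1\}$ pays $1/2$ and moves to $o_{2j+a}$. Any other action knocks. It pays $0$, enters waiting room $j$ with probability $2/H$, and otherwise stays at $o_j$.
- In waiting room $j$, every action pays $1/2$, and action $0$ stays in the room. Any other action is a try and produces a bit $b$. The learner moves to prize room $j$ if $b=1$, and to $o_j$ if $b=0$.
- In prize room $j$, every action pays $1$ and produces a bit $b$. If $b=1$, the learner stays in the room with probability $1-1/H$. In all other cases it returns to $o_j$.

In $M_0$ the bits are independent, with mean $q$ in waiting rooms and mean $1/2$ in prize rooms. The MDP $M_{j,i}$ differs from $M_0$ only in copy $j$. There, $b=\mathbb 1\{a=x_i\}$ in the waiting room and $b=\mathbb 1\{a\equiv x_i \bmod 2\}$ in the prize room.

Every next-state law is a mixture of $3m\le d$ fixed distributions. Taking the mixture weights as features gives Assumption 2 with $|\Phi|\le mn+1\le F$.

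**Spans.** In $M_{j,i}$, let $J^*=1/2+\Delta$, with $\Delta,W,G$ as in (2). In copy $j$, let $v^*$ equal $0$ at the hub and $G$ in the prize room. In its waiting room, let $v^*$ equal $G-\Delta$ if $x_i\ne0$, and $W-\Delta$ otherwise. Since $x_i\ne0$ has probability $1/N$, the calculation of Section 3.2 applies. The new options are a wrong action in the prize room, which has value $1/2-\Delta\le G$, and a move between hubs, which has negative value.

For $j'\ne j$, let $v^*(o_{j'})$ be $-\Delta$ times the number of moves needed to reach $o_j$. This number is at most $\lceil\log_2m\rceil$. Put $G'=(1-2\Delta)/(1+1/H)\le1$. Let $v^*$ equal $v^*(o_{j'})+G'$ in prize room $j'$, and $v^*(o_{j'})+qG'-\Delta$ in waiting room $j'$.

Substitution verifies Assumption 1 in copy $j'$. The maximizers are a move toward $o_j$, any try, and any prize-room action. A knock has gap at least $1/2-2q/H\ge1/4$. All values are at most $H/2$ and at least $-2\Delta\log_2d\ge-2\Delta N\ge-H/2$. So the span is at most $H$.

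The formulas for copy $j'$, with $\Delta=0$, solve Assumption 1 in every copy of $M_0$. This solution takes values in $[0,1]$ and vanishes at the hubs.

**Some copy is barely explored.** By (1), the expected number of knocks in $M_0$ is at most $4B$. The expected number of tries is therefore at most $8B/H$.

Define the *surprisal* of a bit as minus the logarithm of its probability under $M_0$. A try has expected surprisal at most $q\log(e/q)$. With probability $q$ it starts a visit to a prize room, which lasts at most two steps on average. So the expected total surprisal is at most
$$\frac{8B}H\,q\log\frac{4e}q\ \le\ \frac{12\,d\log F}{C_1\log T}\log(4eC_1T^2)\ \le\ \frac m8\log n .$$
Here we used $1/q\le C_1T^2$, $d\le5m$ and $\log F\le\frac98\log n$, and took $C_1$ large.

By Markov's inequality, there is a copy $j$ whose total surprisal exceeds $\frac12\log n$ with probability at most $1/4$. Fix this $j$. Let $\Sigma_t$ be the surprisal accumulated in copy $j$ up to time $t$. Let $\tau$ be the first time at which $\Sigma_t>\frac12\log n$, or $T$ if there is none.

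**Until $\tau$, the alternatives look like $M_0$.** Let $\mathcal H_t$ be the history through the action and bit of time $t$. Let $\bar{\mathbb P}$ be the average of the laws under $M_{j,1},\dots,M_{j,n}$. Let $S_t$ be the set of indices $i$ consistent with all bits seen in copy $j$. The likelihood ratio of $\bar{\mathbb P}$ to $\mathbb P_0$ on $\mathcal H_t$ is the $\mathbb P_0$-martingale
$$Z_t=|S_t|\,e^{\Sigma_t}/n .$$

Suppose that step $t$ produces a bit in copy $j$, with mean $\pi\in\{q,1/2\}$ under $M_0$. Let $\hat\pi$ be the fraction of $S_{t-1}$ that predicts $b=1$. Given the state and action, the variance of $Z_t$ is
$$Z_{t-1}^2\,\frac{(\hat\pi-\pi)^2}{\pi(1-\pi)} .$$
The vector $x$ is fresh and has independent coordinates. So for each fixed action, the last ratio has mean $1/|S_{t-1}|$. Bounding the chosen action by the sum over all actions gives
$$\mathbb E_0\big[(Z_t-Z_{t-1})^2\,\big|\,\mathcal H_{t-1}\big]\le AZ_{t-1}e^{\Sigma_{t-1}}/n .$$
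This also holds when $S_{t-1}$ is empty. For $t\le\tau$ we have $e^{\Sigma_{t-1}}\le\sqrt n$. Since $n\ge T^8$,
$$\mathbb E_0(Z_\tau-1)^2\le TA/\sqrt n\le T^{-2},\qquad\text{so}\qquad\mathbb E_0|Z_\tau-1|\le1/T.$$

**Regret.** It follows that $\bar{\mathbb P}(\tau<T)\le\frac14+\frac1{2T}\le\frac12$. By (1) and optional stopping, $\mathbb E_0\sum_{t\le\tau}(r_t-\frac12)\le0$. This sum is at most $T/2$ in absolute value, so its mean under $\bar{\mathbb P}$ is at most $1/2$. In each $M_{j,i}$, the conditional mean of $\sum_{t>\tau}(r_t-\frac12)$ is at most $T\Delta+H$. Hence
$$\bar{\mathbb E}R_T\ge T\Delta-\tfrac12-\tfrac12(T\Delta+H)\ge T\Delta/2-H .$$
Since $\Delta\ge\frac1{10}\min\{1,H/N\}$, the proposition follows. ∎

*Proof of Theorem 3(ii).* We have $B=\mathcal R(1)\le T$. Also $B\ge1$, as shown by an MDP that pays $0$ once and $1$ forever after. Apply Proposition 6 with $H=\min\{h,4\sqrt B\}$. Replacing $H$ by $h$ does not change the minimum in that proposition, and $H\le4B\le4\mathcal R(h)$. Thus
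$$5\mathcal R(h)\ge\frac c{\log T}\min\Big\{T,\frac{h^2dAT\log F}B\Big\}.$$
Combining this with $\mathcal R(h)\ge B$ finishes the proof. ∎

## 6 Classes for Which the Span Is Not Needed

The lower bounds use many hypotheses, each of which is wrong in a place of its own. We now show that without this structure, the span is not needed.

Define the *dominance number* $\mathfrak d$ of $\Phi$ as the largest $n$ with the following property. There are maps $\varphi_0,\dots,\varphi_n\in\Phi$, vectors $w_i,w_i'$ in the unit ball, and pairs $z^1,\dots,z^n$ such that the functions $\xi_i=\langle\varphi_i,w_i\rangle-\langle\varphi_0,w_i'\rangle$ satisfy
$$|\xi_i(z^i)|\ge\frac1{dT}+2\sum_{j\ne i}|\xi_j(z^i)|\qquad\text{for }i=1,\dots,n.\tag{5}$$
A strictly diagonally dominant matrix is invertible, so the $\xi_i$ are linearly independent. Hence $\mathfrak d\le d|\Phi|$, and $\mathfrak d\le d$ for known features.

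### 6.1 Algorithm

We use the hypotheses and test of Section 5.1, with a value of $h$ close to $\sqrt T$. Put
$$k=\mathfrak d+1,\qquad K=\lceil2k^2L\rceil,\qquad h=\frac{c_0\sqrt T}{k^2KL},$$
where $c_0$ is a small absolute constant. If $h<1$, the learner acts arbitrarily.

Following the most optimistic hypothesis may refute only one hypothesis at a time. The algorithm instead draws one at random from those that promise nearly the largest possible gain.

**Algorithm 3.** Proceed in *phases* with $\theta=\lceil\sqrt T\rceil,\ 2\lceil\sqrt T\rceil,\ 4\lceil\sqrt T\rceil,\dots$, until time $T$. Each phase sets $\Lambda=2K\theta$ and $U=\epsilon=1$, and then repeats the following *stage*.

1. Let the *pool* be $\{f\in\mathcal F:U-\epsilon<J_f\le U\}$. The stage is allowed $\Lambda/\epsilon$ steps.
2. While the pool is nonempty and time remains, perform up to $K$ *runs*. A run draws $f$ uniformly from the pool. It follows $\pi_f$ until the sum of $U-\epsilon-r_t$ over the run exceeds $\theta$, or time runs out. It then removes from the pool every hypothesis that does not pass on the interval of the run.
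3. If the pool is empty, set $U\leftarrow U-\epsilon$. Otherwise, if time ran out, set $\epsilon\leftarrow\epsilon/2$. Otherwise, end the phase.
4. Also end the phase if $U$ has been lowered in seven consecutive stages.

**Theorem 7.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 3 has*
$$R_T\lesssim k^3L^{3/2}\sqrt{h^*T}\,\log T+k^8L^4h^{*2}.$$

The dependence $\sqrt{h^*T}$ cannot be improved even in tabular MDPs [12]. We have not optimized the powers of $k$ and $L$.

### 6.2 Analysis

If $h^*>h$, then $T\lesssim k^8L^4h^{*2}$ and the theorem is trivial. So assume $h^*\le h$, which also implies $k\le\sqrt T$.

A hypothesis may have span far larger than $h^*$. The next lemma, proved in Appendix C, shows that its residuals are nevertheless not much noisier than those of $f^*$.

**Lemma 8.** *Let $I$ be regular.*

*(a) $\Gamma_{f^*}\lesssim\sqrt{h^*TL}+hL$.*

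*(b) If $\sum_{t\in I}(J_g-r_t)\le2\Lambda$ for both $g=f$ and $g=f^*$, then*
$$\Gamma_f\le\tfrac14\|\mathcal E_f\|_I+C\big(\sqrt{h^*TL}+\sqrt{hL\Lambda}+hL\big).$$

Put $\theta^*=C_2k\sqrt{h^*TL}$. The choice of $h$ gives $hL\Lambda\le2c_0\theta^2/k^2$ and $hL\le c_0\theta/k$. Take $c_0$ small and $C_2$ large. Then, whenever $\theta\ge\theta^*$, we have $h\le\theta/48$ and $\theta\ge64k$, and the two conclusions of Lemma 8 become
$$\Gamma_{f^*}\le\frac\theta{64k},\qquad\Gamma_f\le\frac14\|\mathcal E_f\|_I+\frac\theta{64k}.\tag{6}$$

**Lemma 9.** *Suppose a stage starts with $\theta\ge\theta^*$ and $J_{f^*}\le U$. The conditional probability that it completes $K$ runs with a nonempty pool and time remaining is at most $|\mathcal F|e^{-L}$.*

*Proof.* Condition on the history before a run. On the interval $I$ of the run, every $g$ with $J_g\le U$ satisfies
$$\sum_{t\in I}(J_g-r_t)\le\epsilon|I|+\theta+1\le2\Lambda .$$
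So if $I$ is regular, (6) applies to the whole pool. This has two consequences.

- If a pool member $g$ passes, Lemma 4(b) gives $\|\mathcal E_g\|_I\le2+\frac12\|\mathcal E_g\|_I+\theta/(32k)$. Hence $\|\mathcal E_g\|_I\le\theta/(8k)$.
- If the run follows $\pi_f$ and does not run out of time, then (4) and regularity give $\theta-6h\le\sum_Ie_f(t)\le\|\mathcal E_f\|_I+\Gamma_f$. Hence $\|\mathcal E_f\|_I\ge\theta/2$.

Now consider $k$ independent copies of this run, with hypotheses $f_1,\dots,f_k$. Suppose that all are regular, none runs out of time, and $f_j$ passes on run $i$ whenever $j\ne i$. Then the function
$$|\mathcal E_{f_i}|-2\sum_{j\ne i}|\mathcal E_{f_j}|$$
sums to at least $\theta/4$ over run $i$. It is therefore at least $\theta/(4T)$ at some pair $z^i$. The functions $\xi_i=\mathcal E_{f_i}/(3h\sqrt d)$ then satisfy (5) with $\varphi_0=\varphi^*$. This is impossible because $k>\mathfrak d$.

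Let $\alpha$ be the probability that the run runs out of time, including by reaching time $T$. Let $\beta$ be the probability that an independent uniform member of the pool fails the test on the run. By Lemma 4(a), the run is irregular with probability at most $1/(2k)$. A union bound gives
$$1\le\tfrac12+k\alpha+k(k-1)\beta,\qquad\text{so}\qquad\max\{\alpha,\beta\}\ge\frac1{2k^2}.$$

Let $\Psi$ be the size of the pool if time remains, and $0$ otherwise. Each run multiplies the conditional mean of $\Psi$ by at most $1-1/(2k^2)$. After $K$ runs, $\mathbb E\Psi\le|\mathcal F|e^{-L}$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 7.* At most $T$ stages contain a run. So with probability at least $1-\delta$, all intervals are regular and the event of Lemma 9 never occurs. We work on this event. Since $f^*$ always passes, a pool containing it never empties. Thus $J^*\le J_{f^*}\le U$ at all times.

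**Regret of a phase.** The regret of a stage is at most
$$\sum(U-r_t)\le\epsilon\cdot\frac\Lambda\epsilon+K(\theta+1)\le2\Lambda .$$
Within a phase, $\epsilon$ is halved at most $\log_2T$ times, and $U$ is lowered at most seven times in a row. So a phase has $O(\log T)$ stages and regret $O(K\theta\log T)$.

**No phase with $\theta\ge\theta^*$ ends before time $T$.** Lemma 9 excludes an ending in step 3. For step 4, consider a stage that uses all of its $\Lambda/\epsilon$ steps. Over this stage, $\sum(U-\epsilon-r_t)\le\Lambda$. By (4) and (6),
$$\sum(r_t-J_{f^*})\le\Gamma_{f^*}+6h\le\Lambda .$$
Adding the two bounds gives $U-J_{f^*}\le3\epsilon$. After $\epsilon$ is halved, $U$ can therefore be lowered at most six times in a row. Before the first halving, it can be lowered at most once.

Thus $\theta\le2\theta^*$ throughout. Summing over the phases gives $R_T\lesssim K\theta^*\log T$. ∎

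### 6.3 A Dichotomy for Decoder Classes

Let $m\ge3$ and $A\ge2$, and let $\mathcal G$ be a finite class of decoders $g:\mathcal X\to\{1,\dots,m\}$. A state is a pair $(y,x)$ with $y\in\{1,\dots,m\}$ and $x\in\mathcal X$. Let $\Phi_{\mathcal G}$ consist of the maps that send $((y,x),a)$ to the one-hot vector of $(y,g(x),a)$, so that $d=m^2A$. This includes block MDPs with $m$ latent states.

The *star number* $\mathfrak s$ of $\mathcal G$ is the largest $n$ for which there are a label $l$, points $x_1,\dots,x_n$ and decoders $g_1,\dots,g_n$ with $g_j(x_i)=l$ exactly when $i=j$. For binary classes, this agrees with the definition in [8] up to a factor of two and an additive one.

**Corollary 10.** *Consider MDPs that satisfy Assumptions 1 and 2 with the class $\Phi_{\mathcal G}$.*

*(a) With probability at least $1-\delta$, Algorithm 3 has regret at most*
$$\mathrm{poly}\big(\mathfrak s,d,\log(|\mathcal G|T/\delta)\big)\,\big(\sqrt{h^*T}+h^{*2}\big).$$

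*(b) Let $0<\alpha\le1/4$, $p\ge1$, $\kappa\ge1$ and $T\le\mathfrak s$. Suppose one algorithm has expected regret at most*
$$\kappa\big(h^{2-\alpha}\sqrt T+h^pT^{1/2-\alpha}\big)$$
*for every $h\ge1$ and every such MDP of span at most $h$. Then $\kappa\ge T^{\alpha^2/(2p)}/22$.*

Taking $T=\mathfrak s$ in (b) shows that any exponent of $h$ below $2$ costs a power of $\mathfrak s$. By (a), a power of $\mathfrak s$ already gives the exponent $1/2$. By Theorem 3, the exponent $2$ needs no dependence on $\mathfrak s$. For example, thresholds on $n$ ordered points have $\mathfrak s=1$, while intervals have $\mathfrak s=n$. Both classes have $\log|\mathcal G|=O(\log n)$.

*Proof.* (a) Take a system satisfying (5), with decoders $g_0,\dots,g_n$ and pairs $z^i=((y_i,x_i),a_i)$. Group the indices by $(y_i,a_i,g_0(x_i),g_i(x_i))$ and by $\lfloor\log_2|\xi_i(z^i)|\rfloor$. There are $O(md\log(dT))$ groups.

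Let $i\ne j$ lie in one group. If $g_j(x_i)=g_j(x_j)$, then $\xi_j(z^i)=\xi_j(z^j)$. This gives $2|\xi_j(z^i)|>|\xi_i(z^i)|$, contrary to (5). So each group has at most $\mathfrak s$ members, and $\mathfrak d\lesssim\mathfrak s\,md\log(dT)$. Now apply Theorem 7.

(b) Put $H=T^{\alpha/p}$ and $B=2\kappa\sqrt T$. If $H<8$ or $B>T$, the claim is immediate. Otherwise $N=\lceil8B/H\rceil\le T\le\mathfrak s$, so we can take $l$, $x_1,\dots,x_N$ and $g_1,\dots,g_N$ as in the definition of $\mathfrak s$.

We realize the MDPs of Theorem 1 over $\Phi_{\mathcal G}$. The component $y$ names the hub, the waiting room or the prize, and $x$ is drawn uniformly from $\{x_1,\dots,x_N\}$ at every step. In $M_i$, a try succeeds when $g_i(x)=l$. Extra values of $y$ copy the hub, and extra actions copy action 1.

The assumed bound gives $\mathbb E_0R_T\le B$. Since $H^2\le B$, Theorem 1 gives
$$\frac{H^2\sqrt T}{160\kappa}\le\frac H4+\kappa\big(H^{2-\alpha}\sqrt T+\sqrt T\big)\le3\kappa H^{2-\alpha}\sqrt T .$$
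Hence $480\kappa^2\ge H^\alpha$, as required. ∎

## 7 Conclusion

Knowledge of the span leaves the leading term of the regret unchanged in tabular MDPs, but it can be worth a full factor of the span when features must be learned. A black-box reduction attains the optimal trade-off, and for decoder classes the star number determines whether the trade-off arises.

Three limitations remain. Algorithms 2 and 3 enumerate a net whose size is exponential in $d$, so their guarantees are only statistical. The two parts of Theorem 3 match in $d$ only when $\log|\Phi|\ge d$. Finally, we prove a converse to Theorem 7 only for decoder classes, and a characterization for general real-valued features is open.

## A Proof of Lemma 4

**Lemma 11.** *Let $X_1,\dots,X_T$ be adapted with $|X_t|\le b$, let $\bar X_t$ be the conditional mean of $X_t$ given the past, and let $L\ge1$. With probability at least $1-2Te^{-L}$, for all $n\le T$,*
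$$\Big|\sum_{t\le n}(X_t-\bar X_t)\Big|\le3\sqrt{L\sum_{t\le n}X_t^2}+2bL .$$

*Proof.* For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$. So for $|\eta|\le1/(2b)$, the process
$$\exp\Big(\sum_{t\le n}\big(\eta X_t-\eta^2X_t^2-\eta\bar X_t\big)\Big)$$
is a supermartingale. Apply Ville's inequality to $\eta=\pm2^{-j}/(2b)$ for $0\le j<T$. With the stated probability, the left side of the lemma is at most $\eta V+L/\eta$ for every positive $\eta$ in this grid, where $V=\sum_{t\le n}X_t^2$.

Take the largest grid point not exceeding $\sqrt{L/V}$. It exists because $V\le b^2T$. It either equals $1/(2b)$ or is at least $\frac12\sqrt{L/V}$, and both cases give the claim. ∎

Part (a) of Lemma 4 follows by taking $X_t=u(z_t)e_f(t)$ and $b=5h$, with a union bound over $f$ and $u$.

For part (b), $f^*$ passes because $\|\mathcal E_{f^*}\|_I\le3$. If $f$ passes, regularity gives, for all $u\in\mathcal U$,
$$\sum_Iu(z_t)\mathcal E_f(z_t)\le6\sqrt{L\sum_Iu(z_t)^2e_f(t)^2}+23hL\le2\Gamma_f .$$
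The function $\bar{\mathcal E}=p_f-\bar p_f$ is uniformly within $1/T$ of $\mathcal E_f$. Taking $u=\mathrm{sign}(\bar{\mathcal E})$ gives $\|\mathcal E_f\|_I\le2+2\Gamma_f$.

Now take $u=\bar{\mathcal E}/(8h)$ and put $Q=\sum_I\bar{\mathcal E}(z_t)^2$. Since $|e_f|\le5h$, we get $Q/(8h)\le1+6\sqrt{LQ}+23hL$. Hence $Q\lesssim h^2L$, and the same bound holds for $\mathcal E_f$. ∎

## B Proof of Proposition 5

If $n<dA$, then $R_n\le n\le\sqrt{dAn}$. Assume $n\ge dA$.

**A dominating measure.** We use a barycentric spanner [2]. Among the vectors $\varphi^*(z)$, choose a basis $\varphi^*(z^1),\dots,\varphi^*(z^{d'})$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every $\varphi^*(z)$ has coefficients in $[-2,2]$ in this basis. So $P(\cdot|z)\le\nu:=2\sum_iP(\cdot|z^i)$ for all $z$.

Let $\lambda$ be the product of $\nu$ with counting measure on the actions. Its mass is at most $2dA$. For $t\ge2$, the law of $z_t$ given $z_1,\dots,z_{t-1}$ has a density $\rho_t\le1$ with respect to $\lambda$. Put $N_t=\sum_{2\le\tau\le t}\rho_\tau$.

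**Regret decomposition.** Let $f_t$ be the hypothesis used at time $t$. It is determined by $z_1,\dots,z_{t-1}$. Work on the event that all intervals are regular, so that $J_{f_t}\ge J^*$. Apply (4) to each block. Then apply the Azuma–Hoeffding inequality to $e_{f_t}(t)-\mathcal E_{f_t}(z_t)$ and to $\mathcal E_{f_t}(z_t)-\int\mathcal E_{f_t}\rho_t\,d\lambda$. Except with probability $2e^{-L}$,
$$R_n\le\sum_{t=2}^n\int|\mathcal E_{f_t}|\rho_t\,d\lambda+O\big(h\lceil n/\ell\rceil+h\sqrt{nL}\big).$$

**Past errors.** Apply Lemma 11 to $X_\tau=\mathcal E_f(z_\tau)^2$ for each $f\in\mathcal F$. The hypothesis $f_t$ passes on an interval that contains all times up to $t-\ell-1$. By Lemma 4(b), except with probability $2T|\mathcal F|e^{-L}$,
$$\int\mathcal E_{f_t}^2\,N_{t-\ell-1}\,d\lambda\lesssim h^2L\qquad\text{for all }t .$$

**Current errors.** Split each integral according to whether $N_t\le2\ell+2$. Pointwise, $\sum_t\rho_t\mathbb 1\{N_t\le2\ell+2\}\le2\ell+2$. So this part contributes $O(h\ell dA)$.

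On the remaining part, $N_t\le2N_{t-\ell-1}$ and $N_{t-1}\ge1$. There $\rho_t^2/N_t\le\log(N_t/N_{t-1})$, and these terms sum to at most $\log n$ at each point. By the Cauchy–Schwarz inequality, this part contributes at most
$$\sqrt{2dA\log n}\ \Big(\sum_t2\int\mathcal E_{f_t}^2N_{t-\ell-1}\,d\lambda\Big)^{1/2}\lesssim h\sqrt{dAnL\log T}.$$
The choice of $\ell$ gives $R_n\lesssim h\sqrt{dAnL\log T}$. The failure probabilities add up to less than $\delta$. ∎

## C Proof of Lemma 8

All sums are over $t\in I$. Let $x_t$ and $y_t$ be real sequences bounded by $b$ in absolute value. Summing the identity $(y_t-x_{t+1})^2=x_{t+1}^2-y_t^2+2y_t(y_t-x_{t+1})$ gives
$$\sum(y_t-x_{t+1})^2\le b^2+2b\sum|x_t-y_t|+2\Big|\sum y_t(y_t-x_{t+1})\Big|.\tag{7}$$

**Part (a).** Take $x_t=v_{f^*}(s_t)$, $y_t=p_{f^*}(z_t)$ and $b=3h^*$. The left side of (7) is $V:=\sum e_{f^*}(t)^2$.

We have $|x_t-y_t|\le\mathrm{gap}_{f^*}(z_t)+1$. Since $f^*$ passes with $u=1$, (4) gives $\sum|x_t-y_t|\le2T+\Gamma_{f^*}+6h$. Since it passes with $u=p_{f^*}/(8h)$,
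$$\Big|\sum y_te_{f^*}(t)\Big|\le9h^*\sqrt{LV}+104h^2L .$$
So (7) gives $V\lesssim h^*T+h^*\sqrt{LV}+h^2L$. As $h^*\le h$, this implies $V\lesssim h^*T+h^2L$, which proves (a).

**Part (b).** For $g\in\{f,f^*\}$, put $Y_g=\|\mathcal E_g\|_I+\Gamma_g\ge13h$. Regularity gives $|\sum u(z_t)e_g(t)|\le Y_g$ for all $u\in\mathcal U$. By (4),
$$0\le\sum\mathrm{gap}_g(z_t)\le\sum(J_g-r_t)+2Y_g .$$
Together with $\sum(J_g-r_t)\le2\Lambda$, this shows that both $\sum\mathrm{gap}_g(z_t)$ and $|\sum(J_g-r_t)|$ are at most $2\Lambda+2Y_g$.

Take $x_t=(v_f-v_{f^*})(s_t)$, $y_t=(p_f-p_{f^*})(z_t)$ and $b=6h$. Then
$$y_t-x_{t+1}=e_f(t)-e_{f^*}(t),\qquad x_t-y_t=\mathrm{gap}_f(z_t)-\mathrm{gap}_{f^*}(z_t)-(J_f-J_{f^*}).$$
The bounds above give $\sum|x_t-y_t|\lesssim\Lambda+Y_f+Y_{f^*}$. Since $(p_f-p_{f^*})/(8h)\in\mathcal U$, the last term of (7) is at most $16h(Y_f+Y_{f^*})$. Hence
$$\sum\big(e_f(t)-e_{f^*}(t)\big)^2\lesssim h(\Lambda+Y_f+Y_{f^*}).$$

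By the triangle inequality and the AM–GM inequality,
$$\Gamma_f\le\Gamma_{f^*}+C\sqrt{hL(\Lambda+Y_f+Y_{f^*})}\le\Gamma_{f^*}+C\sqrt{hL\Lambda}+\tfrac15(Y_f+Y_{f^*})+C'hL .$$
Substitute $Y_f=\|\mathcal E_f\|_I+\Gamma_f$ and $Y_{f^*}\le3+\Gamma_{f^*}$. Solving for $\Gamma_f$ and applying part (a) gives the claim. ∎
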